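# LOSV: Loop-Optimal Sharded Validation for Blockchain-Enabled Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In blockchain-enabled federated learning, $n$ validators must evaluate $T$ local models, and sharding divides this work among them. At the optimal tolerance of $\lfloor (n-1)/2\rfloor$ corrupt validators, a majority inside a shard cannot be trusted, so disputed models are re-evaluated in further loops. This paper determines how many loops are needed. We assume a synchronous ledger, a random beacon and deterministic black-box evaluation, with $T\ge n$ and failure probability $\delta\le 1/8$. Against static corruption, two loops decide every model with $O((T/n)\log(n/\delta))$ evaluations per validator, while one loop needs $\Omega(T)$. If the adversary can also corrupt between loops, three loops achieve the same load, while two need $\Omega(n^{1/4})$. When $n$ and $T/n$ tend to infinity and $\log(1/\delta)=o(n)$, the three-loop load is $(1+o(1))(T/n)\log_2(n/\delta)$, and no number of loops improves it. Both protocols run in polynomial time and use no trusted evaluation. For any fixed honest fraction $\gamma\le1/2$, under static corruption and with one trusted auditor subject to the same load bound, $\lfloor1/\gamma\rfloor$ loops achieve load $O((T/n)\log(n/\delta))$ using exhaustive-search decoding. One loop fewer forces load $n^{\Omega(1)}$.**

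***Index Terms*—Federated learning, blockchain, sharding, Byzantine tolerance, round complexity.**

## I. Introduction

Federated learning (FL) builds a global model from local models submitted by many trainers. Some trainers may be malicious, so each submission should be tested before aggregation. Blockchain-enabled FL (BFL) assigns this test to validators, who may be malicious too. Having every validator test every model [2] is safe, but then adding validators adds no throughput.

BIT-FL, by Ying et al. [1], seeks the throughput of sharding together with the tolerance of full replication. Each model goes to one shard, and further shards join in successive loops until the vote is decisive. Its tolerance is $\lfloor (n-1)/2\rfloor$, which we call a *bare majority*, since the honest validators may lead by only one.

### A. Motivation

Three difficulties stand in the way of a worst-case guarantee for this approach.

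The first is that sampling cannot detect a lead of one. A small random shard has a corrupt majority about half of the time. For this reason Reticulum [4] lowers its tolerance to one third, although its network is synchronous.

The second is that disputes can consume the gain from sharding. The adversary may split all shards at once, or expose only a few of its validators in each loop. In the experiments of [1], consensus takes about 53 seconds on average, but up to about 11,489 seconds when expulsion is relaxed. In the related data retrieval model, the fastest near-optimal-load protocols we know of at this tolerance take logarithmically many rounds [8].

The third is that the adversary may be stronger than assumed. It may corrupt validators after seeing their votes, and it may hold more than half of the seats.

We ask for the least number of loops in which all models can be decided, against every attack, with near-optimal work per validator. Table I summarizes the answer.

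**TABLE I. Comparison for $T\ge n$, where $L=\ln(n/\delta)$**

| Scheme | Corrupt validators | Loops | Load per validator |
|---|---|---|---|
| Full replication | $\lfloor (n-1)/2\rfloor$ | 1 | $T$ |
| Majority in random shards | $(1/2-\epsilon)n$ | 1 | $O(TL/(\epsilon^2n))$ |
| BIT-FL [1] | $\lfloor (n-1)/2\rfloor$ | up to the number of shards | no worst-case bound stated |
| Download [8] (different model) | any fixed fraction | $O(\log T)$ | $\tilde O(T/n)$ expected |
| **Theorem 1** | $\lfloor (n-1)/2\rfloor$, static | **2** | $O(TL/n)$ |
| **Theorem 2** (with auditor) | $(1-\gamma)n$, static, $\gamma$ fixed | $\lfloor1/\gamma\rfloor$ | $O_\gamma(TL/n)$ |
| **Theorem 3** | $\lfloor (n-1)/2\rfloor$, chosen between loops | **3** | $O(TL/n)$ |

### B. Contributions

We propose a framework for Loop-Optimal Sharded Validation (LOSV). All results are in the ledger-and-beacon model of Section IV.

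- *Bare Majority:* Two loops suffice against a static adversary. To keep a shard in dispute, nearly all of its corrupt members must lie, which leaves the truthful side almost entirely honest. A matching computation identifies that side in most shards, and those sides then settle the remaining disputes.
- *Any Honest Fraction:* With a static adversary and a lightly loaded auditor, $\lfloor1/\gamma\rfloor$ loops suffice for every fixed $\gamma$. Each loop recruits from the truthful sides of the previous disputes. Prolonging a dispute therefore costs the adversary about a $\gamma$ share of the seats per loop.
- *Corruption Between Loops:* Three loops suffice at a bare majority, and each shard needs only one honest member. For $T/n\to\infty$ and $\log(1/\delta)=o(n)$, the load is asymptotically optimal, including its leading constant.
- *Matching Lower Bounds:* For $T=n$, removing one loop from any of these multi-loop protocols raises the necessary load from logarithmic to polynomial in $n$.

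### C. Organization

Section II reviews related works and Section III collects tools. Section IV defines the model. Section V presents the procedures, and Section VI states their guarantees and the lower bounds. Section VII concludes. The longer proofs are in the appendices.

## II. Related Works

*Sharded Consensus:* GearBox [3] enlarges a committee when it loses liveness. Reticulum [4] backs small shards, each containing an honest member, with larger honest-majority shards. ELVES [5] analyzes the auditing committees of Polkadot, and [6] formalizes robust sharding. We take the loop structure from [1] and the use of shards with one honest member from [4]. Coded sharding [17] exploits algebraic structure in the test, which we do not assume.

*Sharing Work Among Untrusted Parties:* The closest results are those of Augustine et al. [7], [8], in which every peer must learn an array while querying few entries. For any fixed corrupt fraction, [8] obtains load $\tilde O(T/n+\sqrt T)$ in two rounds and expected load $\tilde O(T/n)$ in $O(\log T)$ rounds. It also proves a one-round lower bound, of which our Theorem 4(a) is an analogue. The models are not directly comparable. The protocols of [8] need no beacon and tolerate a moving adversary, but each peer relies on its own queries. Our bare-majority decisions are computed from the ledger alone.

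Master–worker computing is studied in [9], [10], including a logarithmic replication lower bound for probabilistic faults [10]. Supervised computing [11] tolerates a corrupt majority when outputs can be checked cheaply, which we do not assume.

*Fault Diagnosis and Decoding:* If an honest tester always recognizes a faulty node, a bare majority permits diagnosis in constantly many rounds [12]. Under the same assumption, Alon, Mossel and Pemantle [13] identify almost all nodes of an expander, using exponential time when the majority is bare. A corrupt validator, in contrast, is invisible until it lies. Our Lemma 2 resembles the counting argument of [13], but it uses independent sets of positive surplus, which can be found in polynomial time [14]. Our correction steps adapt the expander decoders of Sipser and Spielman [15] and Viderman [16]. Our separating questions play the role of the decision trees in [8].

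## III. Preliminaries

### A. Concentration

We use the Hoeffding inequality (also for sampling without replacement) and the Chernoff and Bernstein inequalities [18]. If $X$ is a sum of independent $[0,1]$ variables and $a\ge6\,\mathbb EX$, then

$$\Pr[X\ge a]\le2^{-a}.\tag{1}$$

If $X$ is a sum of independent $[-1,1]$ variables whose second moments total at most $V$, then

$$\Pr[X\le \mathbb EX-a]\le\exp\!\big(-a^2/(2V+4a/3)\big).\tag{2}$$

Throughout, $n\ge2$, $0<\delta\le1/8$, $L=\ln(n/\delta)$ and $s=\lceil CL\rceil$. Here $C$ is a sufficiently large constant that depends only on the honest fraction $\gamma$. An event is *rare* if its probability is at most $n^{O(1)}e^{-\Omega(s)}$, with implied constants depending only on $\gamma$. For large $C$, a bounded number of rare events have total probability at most $\delta/2$.

**Lemma 1.** Let $|U|,|J|\le n$ and $0<\zeta\le1$. For each $F$ in a family of subsets of $U$, let $\Gamma(F)\subseteq J$ be a random set with $\Pr[J'\subseteq\Gamma(F)]\le p^{|J'|}$ for all $J'\subseteq J$. Except with probability $2n^{2+1/\zeta}p$, every $F$ in the family satisfies $|\Gamma(F)|\le\zeta|F|$.

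*Proof.* We may assume $n^{1+1/\zeta}p\le1$. For $0\le w\le n$, put $k=\lfloor\zeta w\rfloor+1$. Some $F$ of size $w$ violates the claim with probability at most $n^{w+k}p^k\le(n^{1+1/\zeta}p)^k\le n^{1+1/\zeta}p$. Sum over $w$. □

### B. Separating Positions

To *separate* a set of distinct bit strings of equal length, scan the positions in order. Keep a position if two of the strings differ there and agree on all positions kept so far.

The kept positions distinguish all the strings. Moreover, on any set $A$ of kept positions the strings show at least $|A|+1$ patterns, because each position of $A$, added in scanning order, splits a pattern.

### C. Independent Sets of Positive Surplus

Let $N(J)$ denote the neighborhood of a vertex set $J$ in a graph, with self-loops allowed. If some $J$ has $|N(J)|<|J|$, then Hall's theorem and a maximum matching in the bipartite double cover produce such a $J$ in polynomial time. The set $I=J\setminus N(J)$ is independent and $N(I)\subseteq N(J)\setminus J$. Hence $|N(I)|<|I|$.

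## IV. System Model and Threat Model

### A. System Overview

There are $n$ validators and $T$ tasks. Each task has a correct answer, a bit string of fixed length, which can be learned only by evaluating the task. In BIT-FL, the answer says whether a local model lowers the loss on the public dataset.

A smart contract proceeds in synchronous *loops*. In each loop it assigns tasks to validators, using the ledger and fresh public randomness from a beacon. The validators post their answers on the ledger, and a missing or malformed answer is read as all zeros. After the last loop, the contract outputs an answer for every task. We treat the ledger and beacon as given and do not count their cost.

A *question* $u$ is one bit position of one task, and $x_u$ is its true value. Answering a question takes one evaluation. A validator *votes* $b$ on $u$ if it posts an answer with bit $b$ at that position.

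### B. Threat Model

The adversary knows all correct answers and has unlimited computing power. In each loop it sees the assignments and the honest answers before choosing the answers of corrupt validators.

- A *static* adversary chooses the corrupt set before the protocol starts.
- A *loop-adaptive* adversary may enlarge that set before each loop. It knows the whole history, but not the coming assignment.

Let $B$ be the final corrupt set and $H$ its complement. We consider two settings.

- *Majority setting:* $|B|\le\lfloor(n-1)/2\rfloor$, and no trusted party evaluates anything.
- *$\gamma$-setting:* $|H|\ge\gamma n$ for a fixed, known $\gamma\in(0,1]$. A trusted *auditor*, such as on-chain re-execution, may evaluate tasks after each loop.

Some trusted evaluation is unavoidable without an honest majority, since half of the validators could act honestly for a different input.

### C. Design Objectives

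**Definition 1.** A protocol has *error* $\delta$ if, for every input and every allowed adversary, all $T$ outputs are correct with probability at least $1-\delta$. It has *load* $Q$ if, whatever answers are posted, no validator is assigned more than $Q$ tasks in total and the auditor evaluates at most $Q$ tasks.

We minimize the load and the number of loops. Some error must be allowed. If a task goes to at most $\lfloor(n-1)/2\rfloor$ validators, all of them could be corrupt, so zero error in the majority setting forces $Q\ge T/2$ (compare [7]).

## V. Framework Illustration

LOSV has an Estimation Procedure, which answers most open questions, and two procedures that turn such estimates into exact answers.

### A. Estimation Procedure

**Algorithm 1: LOSV → Estimation Procedure.**

*Input:* a nonempty set $U$ of open questions and an accuracy $\theta$.
*Output:* an estimate $y\in\{0,1\}^U$.

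Ask every validator $s$ independent uniform questions from $U$, called its *probes*. Then proceed according to the setting.

- *Majority setting.* Join two validators, possibly equal, if they have ever cast opposite votes on a question of $U$. Find an independent set $I$ with $|N(I)|<|I|$. Let $y$ agree with all votes of members of $I$, and set its other coordinates arbitrarily.
- *$\gamma$-setting.* A validator *supports* $z\in\{0,1\}^U$ if all its probe votes agree with $z$. Among the vectors with at least $\gamma n$ supporters, take a maximal family with pairwise Hamming distances at least $\theta|U|$. The auditor then evaluates $s$ fresh independent uniform questions from $U$. Let $y$ be the member of the family that agrees best with them.

### B. Static Procedure

Put $\gamma=1/2$ in the majority setting. Define

$$K=\lfloor1/\gamma\rfloor,\qquad \eta=\frac{(K+1)\gamma-1}{8K^2},$$

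so that $0<\eta\le\gamma/(8K^2)$. For $r\ge2$, define

$$g_r=\gamma-3r\eta,\qquad a_r=(4/\eta)^{r-2},\qquad \rho_r=\frac{\eta}{2a_r},$$

together with $\ell_2=K$ and $\ell_{r+1}=6a_{r+1}\ell_r$.

A *ticket* $(i,u,b)$ records that its *holder* $i$ voted $b$ on its *label* $u$. The ticket is *honest* if $i\in H$, *live* if $b=x_u$, and *endorsed* if $b=y_u$ for the current estimate $y$. Honest tickets are always live. A *void* ticket has no holder, no label and none of these properties. A *panel* is a probability distribution on tickets.

The contract would like to listen only to holders of live tickets. It does not know $x$, so it listens to holders of endorsed tickets and then repairs the resulting errors.

**Algorithm 2: LOSV → Static Procedure.**

*Loop 1.* Draw $\lfloor n/s\rfloor$ disjoint random shards of size $s$ and divide the tasks evenly among them. Every member evaluates all tasks of its shard, and its *report* is the concatenation of its answers. A report made by at least $(\gamma-\eta)s$ members is a *candidate*.

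Separate the candidates of each shard, and let $U$ be the set of all kept positions. The panel $\pi$ picks a uniform $u\in U$ and a uniform member of its shard, and outputs the ticket for that member's vote on $u$.

*Loops $r=2,\dots,K$, while $U\ne\emptyset$.*

1. For each $t\in U$, draw a *jury* of $s$ independent tickets from $\pi$ and ask their holders about $t$. Abort instead if some validator holds more than $6\ell_rs$ of the drawn tickets. In the same loop, obtain $y$ from Algorithm 1 with $\theta=\eta\rho_r/8$.
2. For $F\subseteq U$, let $\Gamma(F)$ be the set of questions whose jury has at least $\eta s$ tickets with labels in $F$. Let $S$ be the set of questions $t$ for which at least $(g_r-3\eta)s$ endorsed jury tickets vote against $y_t$.
3. If $|S|\ge\rho_r|U|/2$, set $Z=S$ and $U'=U$.
4. Otherwise, start from $Z=S$ and do the following.
   - *Locate.* While $\Gamma(Z)\not\subseteq Z$, add one element of $\Gamma(Z)\setminus Z$ to $Z$.
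   - *Peel.* Call a ticket *admissible* if it is endorsed or its label lies in $Z$. While there are $t\in Z$ and a bit $b$ such that fewer than $(g_r-\eta)s$ admissible tickets in the jury of $t$ vote $b$, set $y_t=1-b$ and delete $t$ from $Z$.
   - Declare $y_t$ final for all $t\in U\setminus Z$, and set $U'=Z$.
5. Replace $U$ by $U'$. The new panel picks a uniform $t\in Z$ and a uniform ticket of its jury. If that ticket is endorsed, the panel outputs the ticket for its holder's vote on $t$. Otherwise it outputs a void ticket.

*Output.* In each shard, output the candidate that matches the final answers.

If $s>n/2$, use full replication instead, or let the auditor evaluate everything in the $\gamma$-setting. This has load $T\le 2Ts/n$.

### C. Adaptive Procedure

A loop-adaptive adversary can corrupt the truthful side of a dispute, so past truthfulness is no longer a reason for trust. A past lie still proves corruption. The next procedure discounts liars, which creates an honest margin large enough to be sampled. Probes are counted with multiplicity.

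**Algorithm 3: LOSV → Adaptive Procedure.**

*Loop 1.* Proceed as in Algorithm 2, but with shards of size $s_0=\lceil\log_2(2n/\delta)\rceil$ and with every posted report as a candidate. Let $U$ be the set of kept positions, and let $D=|U|$.

*Loop 2 (if $D>0$).* Give each validator $s$ probes from $U$, and put $\mu=ns/D$. If a bit receives fewer than $\mu/3$ probe votes on a question, declare the other bit final. Let $U'$ be the set of remaining questions, and let $D'=|U'|$.

*Loop 3 (if $D'>0$).* Run Algorithm 1 on $U'$ with $\theta=1/144$ to obtain $y$. Set $w_i(y)=0$ if the loop-1 report of validator $i$ contradicts an answer declared final in loop 2. Otherwise set

$$w_i(y)=1-\frac{\#\{\text{loop-2 probe votes of } i \text{ on } U' \text{ that contradict } y\}}{s}.$$

Repeat the following $\lceil\log_2n\rceil$ times: simultaneously replace every $y_t$ by the majority of the loop-3 probe votes on $t$, weighted by $w_i(y)$. These repetitions need no new evaluations. Declare $y$ final.

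*Output.* In each shard, output the candidate that matches the final answers.

## VI. Theoretical Analysis

We first analyze the estimates (Lemmas 2 and 3), then the protocols (Theorems 1–3), and finally their optimality (Theorems 4 and 5).

### A. Analysis of Estimation Procedure

In both lemmas, $|U|\le n$ and $\theta\in(0,1)$ is a constant depending only on $\gamma$.

**Lemma 2.** In the majority setting, suppose that for every $W\subseteq U$ and all bits $(z_u)_{u\in W}$, at least $|W|/2$ validators have voted $z_u$ on some $u\in W$. Barring a rare event, Algorithm 1 errs on at most $2\theta|U|$ questions.

**Lemma 3.** In the $\gamma$-setting, suppose that $|U|\le Kn/s$. Barring a rare event, Algorithm 1 errs on at most $2\theta|U|$ questions.

*Proof.* Both lemmas are proved in Appendix A. □

### B. Analysis of Static Procedure

**Theorem 1 (Two Loops at a Bare Majority).** In the majority setting with a static adversary, Algorithm 2 uses at most two loops and has error $\delta$ and load $O((1+T/n)\log(n/\delta))$. The contract runs in polynomial time.

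**Theorem 2 (Any Honest Fraction).** In the $\gamma$-setting with a static adversary, Algorithm 2 uses at most $\lfloor1/\gamma\rfloor$ loops and has error $\delta$ and load $O_\gamma((1+T/n)\log(n/\delta))$. The auditor makes $O_\gamma(\log(n/\delta))$ evaluations. The contract may use exponential time.

*Proof.* Both theorems are proved in Appendix B. □

### C. Analysis of Adaptive Procedure

**Theorem 3 (Three Loops Under Adaptive Corruption).** Suppose $s_0=\lceil\log_2(2n/\delta)\rceil\le n$. In the majority setting with a loop-adaptive adversary, Algorithm 3 uses at most three loops and has error $\delta$ and load

$$\left\lceil\frac{T}{\lfloor n/s_0\rfloor}\right\rceil+O(\log(n/\delta)).$$

The contract runs in polynomial time.

*Proof.* See Appendix C. □

If $s_0>n$, full replication already has load $T=O(TL/n)$.

**Remark 1.** In Algorithms 2 and 3, all loops after the first together cost each validator $O(\log(n/\delta))$ evaluations, whatever $T$ is and however many models are disputed. Using error $\delta/\tau$ in each of $\tau$ training rounds makes all model selections equal to those of a trusted validator with probability $1-\delta$. We make no claim about how well the loss test itself detects poisoning.

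### D. Analysis of Optimality

The lower bounds already hold for one-bit answers.

**Theorem 4 (Loops Are Necessary).** Let $n$ be sufficiently large and $T\ge n$. A protocol with error $1/8$ has load

- (a) $\Omega(T)$, if it uses one loop in the majority setting with a static adversary;
- (b) $\Omega_\gamma\big(n^{1/(2^K-1)}\big)$, if it uses $K-1$ loops in the $\gamma$-setting with a static adversary, where $K=\lfloor1/\gamma\rfloor\ge2$;
- (c) $\Omega(n^{1/4})$, if it uses two loops in the majority setting with a loop-adaptive adversary.

*Proof.* See Appendix D. □

**Theorem 5 (Load Is Necessary).** Let $n\to\infty$ with $\log(1/\delta)=o(n)$. Every protocol with error $\delta$ against $\lfloor(n-1)/2\rfloor$ static corruptions has load at least $(1-o(1))(T/n)\log_2(n/\delta)$. This holds for any number of loops, with or without an auditor.

*Proof.* See Appendix E. □

Thus Theorem 3 attains the optimal leading constant when also $T/n\to\infty$. Combining Theorems 1–4 gives the exact loop counts.

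**Corollary 1.** Let $T=n$ and $\delta=1/n$, with $n$ large. The least number of loops that permits load $O(\log n)$ is

- two in the majority setting with a static adversary;
- three in the majority setting with a loop-adaptive adversary;
- $\lfloor1/\gamma\rfloor$ in the $\gamma$-setting with a static adversary.

The same counts hold if the permitted load is relaxed to $n^{o(1)}$.

## VII. Conclusion

Given a synchronous ledger and a beacon, sharded validation can match the tolerance of full replication, up to error $\delta$, with logarithmic replication under every attack in our model. This takes two loops against static corruption and three against corruption between loops. With static corruption and an auditor, a fixed honest fraction $\gamma$ takes $\lfloor1/\gamma\rfloor$ loops.

The results are asymptotic. Our proofs give a large constant $C$, and we report no experiments. We leave open efficient decoding in the $\gamma$-setting and the loop complexity of a loop-adaptive corrupt majority.

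## Appendix A: Proofs of Lemmas 2 and 3

Let $W\subseteq U$ with $|W|\le(1-\theta)|U|$. Each validator independently has all its probes in $W$ with probability at most $e^{-\theta s}$. By Lemma 1 with $\zeta=1/4$, the following holds barring a rare event.

**(P)** For every $W\subseteq U$ with $|W|\le(1-\theta)|U|$, at most $|W|/4$ validators have all their probes in $W$.

*Proof of Lemma 2.* Honest votes never conflict, so $|N(H)|\le|B|<|H|$, and Section III-C finds $I$. Since $I$ is independent, its votes are consistent. Let $X$ be the set of questions on which some member of $I$ has voted.

Apply the hypothesis to $X$ with $z_u=1-y_u$. All the resulting validators lie in $N(I)$, so $|N(I)|\ge|X|/2$. Every member of $I$ has all its probes in $X$. If $|X|\le(1-\theta)|U|$, then (P) gives $|I|\le|X|/4\le|N(I)|$, a contradiction. Hence $|U\setminus X|<\theta|U|$.

Let $F=\{u\in X:y_u\ne x_u\}$ and $W=U\setminus F$. Suppose that $|F|\ge\theta|U|$. An honest validator with a probe in $F$ lies in $N(I)$, and hence outside $I$. By (P),

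$$|I\cap H|\le|W|/4,\qquad |N(I)|\ge|H|-|W|/4.$$

By the hypothesis, at least $|W|/2$ validators have voted falsely on a question of $W$. They are corrupt, and none lies in $I$, since otherwise that question would belong to $F$. Thus $|I\cap B|\le|B|-|W|/2$. Together these bounds give

$$|I|-|N(I)|\le|B|-|H|<0,$$

a contradiction. So $|F|<\theta|U|$. All errors lie in $F\cup(U\setminus X)$, which proves the lemma. □

*Proof of Lemma 3.* A common supporter of two members of the family has all its probes in their agreement set. By (P), there are at most $|U|/4\le Kn/(4s)$ such validators. If the family had $K+1$ members, inclusion–exclusion would give

$$n\ge(K+1)\gamma n-\binom{K+1}{2}\frac{Kn}{4s}.$$

This is false for large $C$, because $(K+1)\gamma>1$. So the family has at most $K$ members.

All of $H$ supports $x$, so by maximality some member is within distance $\theta|U|$ of $x$. The auditor's sample is drawn after the family is fixed. Barring a rare event, it estimates the relative distance of each member from $x$ to within $\theta/2$. The selected member is therefore within $2\theta|U|$ of $x$. □

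## Appendix B: Proofs of Theorems 1 and 2

Loop 1 has load at most $1+2Ts/n$. Each later loop has load at most $(6\ell_r+1)s$, and the auditor makes $s$ evaluations per loop. In the majority setting every step takes polynomial time. It remains to prove correctness barring rare events.

Put $\lambda_r=1-(r-1)(\gamma-6K\eta)$. We show that the following hold at the start of loop $r\ge2$, the last two whenever $U\neq\emptyset$.

- **(I1)** Every true report is a candidate, all final answers are correct, and $|U|\le Kn/s$.
- **(I2)** Under $\pi$, honest tickets have mass at least $g_r$, and live tickets have mass at most $\lambda_r$.
- **(I3)** Each label has mass at most $a_r/|U|$, and each holder has mass at most $\ell_r/|U|$.

*Loop 1.* By Hoeffding's inequality, every shard has at least $(\gamma-\eta)s$ honest members, so its true report is a candidate. Since $(K+1)(\gamma-\eta)>1$, a shard has at most $K$ candidates and at most $K-1$ questions. This proves (I1), and it finishes the case $K=1$.

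Both answers to each question were reported by at least $(\gamma-\eta)s$ members. The honest mass is therefore at least $\gamma-\eta\ge g_2$, and the live mass is at most $1-\gamma+\eta\le\lambda_2$. A label has mass $1/|U|$, and a holder has mass at most $(K-1)/(s|U|)$. This proves (I2) and (I3).

In the majority setting, $K=2$. Distinct questions then belong to disjoint shards, so the hypothesis of Lemma 2 holds.

*Typical events in loop $r$.* Write $g,\lambda,\rho$ for $g_r,\lambda_r,\rho_r$. Let $E=\{u\in U:y_u\neq x_u\}$ for the current $y$. Condition on the earlier loops. Barring rare events, we have the following.

- **(E1)** There is no abort. Every jury has at least $(g-\eta)s$ honest tickets and at most $(\lambda+\eta)s$ live tickets.
- **(E2)** $|\Gamma(F)|\le\eta|F|$ whenever $|F|\le\rho|U|$.
- **(E3)** After step 1, $|E|\le\eta\rho|U|/4$.

Here (E1) follows from (1) and Hoeffding's inequality, as $H$ is fixed before the juries are drawn. For (E2), the labels in $F$ have mass at most $a_r\rho=\eta/2$. The events $t\in\Gamma(F)$ are thus independent, each with probability at most $e^{-\eta^2s/2}$, and Lemma 1 applies. Finally, (E3) follows from Lemma 2 or Lemma 3.

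At step 5, call $t\in Z$ *regular* if $t\notin\Gamma(E)$ and at least $(g-3\eta)s$ endorsed tickets of its jury vote falsely on $t$. We claim that all new final answers are correct, and that at most $\eta|Z|$ questions of $Z$ are not regular.

*The case of step 3.* No answers become final. Every $t\in S\setminus(E\cup\Gamma(E))$ is regular, and

$$|E\cup\Gamma(E)|\le2|E|\le\eta\rho|U|/2\le\eta|S|.$$

*The case of step 4.* First, $Z$ stays small. If $S=\emptyset$, nothing is added. Otherwise, suppose $|Z|$ reached $2|S|\le\rho|U|$. Since $\Gamma$ is monotone, $Z\setminus S\subseteq\Gamma(Z)$, so $|\Gamma(Z)|\ge|Z|/2$. This contradicts (E2). Hence $|Z|\le\rho|U|$ throughout.

Second, $E\subseteq Z$ when Locate ends. Put $F=E\setminus Z$ and take $t\in F$. At least $(g-\eta)s$ honest tickets of its jury vote against $y_t$. Since $t\notin S$, more than $2\eta s$ of these are not endorsed, so their labels lie in $E$. Since $t\notin\Gamma(Z)$, fewer than $\eta s$ of those labels lie in $Z$. Thus $t\in\Gamma(F)$. So $F\subseteq\Gamma(F)$, and (E2) forces $F=\emptyset$.

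Third, Peel preserves $E\subseteq Z$. While this inclusion holds, every honest ticket is admissible. The true bit therefore has at least $(g-\eta)s$ admissible votes, and each deleted question receives its true value. All final answers are thus correct.

When Peel ends, every $t\in Z$ has at least $(g-\eta)s$ admissible tickets voting falsely. If $t\notin\Gamma(Z)$, all but fewer than $\eta s$ of them are endorsed, and also $t\notin\Gamma(E)$. So $t$ is regular. By (E2), $|\Gamma(Z)|\le\eta|Z|$, and the claim follows.

*The new panel.* Being endorsed and being live can differ only for tickets with labels in $E$. The jury of a regular question therefore has at most $(\lambda+2\eta)s$ endorsed tickets. Among them,

$$\text{at least }(g-2\eta)s\text{ are honest, and at most }(\lambda-g+5\eta)s\text{ vote truthfully.}\tag{3}$$

Suppose $r<K$ and $Z\neq\emptyset$. The new honest mass is at least $(1-\eta)(g-2\eta)\ge g_{r+1}$. The new live mass is at most

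$$\lambda-g+6\eta=\lambda_r-\gamma+(3r+6)\eta\le\lambda_{r+1}.$$

In both cases $|Z|\ge\rho|U'|/2=|U'|/a_{r+1}$. A label has mass at most $1/|Z|$, and a holder has mass at most $6\ell_r/|Z|$. This proves (I1)–(I3) for loop $r+1$.

*The last loop.* Honest holders vote truthfully, so by (3) a regular question can exist only if $2g-\lambda\le7\eta$. However,

$$2g_K-\lambda_K=(K+1)\gamma-1-6K^2\eta=2K^2\eta\ge8\eta.$$

In loop $K$ there is thus no regular question, and so $Z=\emptyset$. This excludes step 3, and step 4 makes every answer final and correct. The kept positions distinguish the candidates, so the output is correct. □

## Appendix C: Proof of Theorem 3

The load is at most $\lceil T/\lfloor n/s_0\rfloor\rceil+2s$, and all steps take polynomial time. We prove correctness.

*Loop 1.* Some shard is entirely corrupt with probability at most $n2^{-s_0}\le\delta/2$. Otherwise every true report is a candidate. By Section III-B and the disjointness of the shards,

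$$\text{for every }A\subseteq U,\text{ at least }|A|\text{ validators lied in loop 1 on a question of }A.\tag{4}$$

In particular $D<n/2$, and so $\mu\ge2s$.

*Loop 2.* A question receives $\mu$ probes in expectation, at least half of them at currently honest validators. Barring a rare event, every question receives at most $2\mu$ votes, of which at least $\mu/3$ are true. All answers declared final are then correct.

Suppose $D'>0$. Each question of $U'$ has at least $\mu/3$ votes for each bit, and each validator has $s$ probes. For any $W\subseteq U'$ and any bits $(z_u)$, the number of validators that voted $z_u$ on some $u\in W$ is therefore at least $|W|\mu/(3s)\ge|W|/2$. By Lemma 2, barring a rare event, the initial estimate in loop 3 has at most $D'/72$ errors.

*The margin under the true answers.* Every $i\in H$ has $w_i(x)=1$. By (4), at least $D-D'$ validators have weight zero. Also, the at least $D'\mu/3$ false votes on $U'$ in loop 2 remove total weight at least $nD'/(3D)$. Hence

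$$\sum_{i\in H}w_i(x)-\sum_{i\in B}w_i(x)\ge\sigma:=\max\Big\{D-D',\ \frac{nD'}{3D}\Big\}.$$

If $D'\le D/2$, the product of the two terms is at least $nD'/6$. Otherwise $\sigma\ge n/6$, while $D'\le n/2$. In both cases

$$\sigma^2\ge nD'/18.\tag{5}$$

Put $\nu=s\sigma/D'$ and $V=ns/D'$. Then $\nu\le V$, and (5) gives $\nu^2/V\ge s/18$ and $\nu\ge s/3$.

Let $\epsilon_i=1$ on $H$ and $\epsilon_i=-1$ on $B$. Let $M_t$ be the sum of $\epsilon_iw_i(x)$ over the loop-3 probes that fall on $t$, where $i$ is the owner of the probe. The set $B$ and the weights $w_i(x)$ are fixed before these probes are drawn. So $M_t$ is a sum of $ns$ independent terms, with total mean at least $\nu$ and second moments totaling at most $V$. By (2),

$$\Pr[M_t\le\nu/2]\le e^{-3\nu^2/(32V)}\le e^{-s/192}.$$

Barring a rare event, $M_t>\nu/2$ for all $t\in U'$.

*The effect of errors.* For $F\subseteq U'$, let $\omega_i(F)$ be the fraction of the loop-2 probes of $i$ that lie in $F$. Let $P_t(F)$ be the sum of $\omega_i(F)$ over the loop-3 probes on $t$, and put $\Gamma(F)=\{t:P_t(F)\ge\nu/2\}$. If $|F|\le D'/72$, then

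$$\sum_i\omega_i(F)\le 2\mu|F|/s\le\sigma/12.$$

For any $k$ questions, the sum of their values $P_t(F)$ is thus a sum of independent $[0,1]$ variables with mean at most $k\nu/12$. By (1), all $k$ lie in $\Gamma(F)$ with probability at most $2^{-k\nu/2}\le2^{-ks/6}$. By Lemma 1, barring a rare event, $|\Gamma(F)|\le|F|/2$ for all such $F$ simultaneously.

Let $y$ have error set $E$ with $|E|\le D'/72$. Then $|w_i(y)-w_i(x)|\le\omega_i(E)$. However the corrupt validators vote, the weighted lead of the true bit on $t$ is at least $M_t-P_t(E)$. This is positive unless $t\in\Gamma(E)$. Each repetition therefore at least halves the number of errors, and none remain after $\lceil\log_2n\rceil$ repetitions. □

## Appendix D: Proof of Theorem 4

We construct two executions that have different correct outputs but often the same transcript. Let $h$ be the guaranteed number of honest validators, and put $K=2$ in the majority setting. In all cases $h\le n/K+1$. We may assume $Q\ge1$. Let $\kappa>0$ be a sufficiently small constant depending on $K$.

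*The construction for (a) and (b).* Let $R=K-1$. Give the validators independent uniform colors $c(i)\in\{0,\dots,R\}$. Fix a set $S_0$ of $N_0$ tasks. For $r=1,\dots,R$, let $S_r$ be a uniform subset of $S_{r-1}$ of size $N_r$. Let $t^*$ be uniform in $S_R$.

In *Execution 0*, all correct answers are 0. When validator $i$ is first asked about $t$, say in loop $r$, it answers 1 exactly if $t\in S_r$ and $c(i)=r$. It repeats this answer if asked again. The set $H_0=\{i:c(i)=0\}$ behaves honestly.

Let $A_r$ be the set of validators first asked about $t^*$ in loop $r$. These sets are disjoint. Define $c'$ from $c$ by exchanging the colors $0$ and $r$ on $A_r$, for each $r$. Then

$$c(i)=r\iff \big(i\in A_r\text{ and }c'(i)=0\big)\text{ or }\big(i\notin A_r\text{ and }c'(i)=r\big).\tag{6}$$

Fix the coins of the protocol, the sets $S_r$ and $t^*$. By (6), $c'$ determines the transcript loop by loop. It therefore determines the sets $A_r$, and hence $c$. So $c\mapsto c'$ is a bijection. It follows that $c'$ is uniform and independent of the coins, the sets and $t^*$.

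In *Execution 1*, only $t^*$ has correct answer 1. The honest set is $H_1=\{i:c'(i)=0\}$. The other validators follow the rule of Execution 0, evaluated through (6). By the independence just shown, this is a static adversary.

The two transcripts coincide unless one of the following occurs in Execution 0.

- A *collision*: in some loop $r$, one validator is asked about both $t^*$ and another task of $S_r$.
- The auditor evaluates $t^*$.

Given the coins, the colors $c$ and $S_0,\dots,S_{r-1}$, the assignment of loop $r$ is fixed. It gives at most $nQ^2$ ordered pairs of tasks to a common validator. A collision in loop $r$ thus has probability at most $nQ^2N_r/N_{r-1}^2$, and it is impossible if $N_r=1$. Similarly, $\mathbb E|A_r|\le nQ/N_{r-1}$. Given the sets, Execution 0 is independent of $t^*$, so the auditor evaluates $t^*$ with probability at most $Q/N_R$.

Next, $|H_1|-|H_0|=\sum_rX_r$, where

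$$X_r=\sum_{i\in A_r}\big(\mathbf 1[c(i)=r]-\mathbf 1[c(i)=0]\big).$$

Condition on the coins, the sets, $t^*$, and all indicators $\mathbf 1[c(i)=j]$ with $1\le j<r$. This fixes $A_r$, and the summands are independent with mean zero. Hence

$$\mathbb E|X_r|\le\sqrt{\mathbb E|A_r|}\le\sqrt{nQ/N_{r-1}}.$$

*Parameters for (a).* Suppose $Q\le\kappa T$, and take $N_0=T$ and $N_1=1$. There is no collision and no auditor, and $\mathbb E|X_1|\le\sqrt{\kappa n}$.

*Parameters for (b).* Put $\kappa_0=1$ and $\kappa_r=\kappa\kappa_{r-1}^2/2$. Suppose $Q^{2^K-1}\le\kappa\kappa_Rn$. Take $N_0=n$ and $N_r=\lfloor\kappa N_{r-1}^2/(nQ^2)\rfloor$. These sizes decrease, and induction gives

$$N_r\ge\kappa_r\,n/Q^{2^{r+1}-2}\ge Q/\kappa\qquad(0\le r\le R).$$

The transcripts thus differ with probability at most $K\kappa$, and $\mathbb E|X_r|\le\sqrt{\kappa n}$ for each $r$.

*Conclusion for (a) and (b).* The variable $|H_0|$ is binomial with mean $n/K$. By the central limit theorem, for small $\kappa$ and large $n$,

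$$\Pr\big[|H_0|\ge h+2\kappa^{1/4}\sqrt n\,\big]\ge0.45.\tag{7}$$

By Markov's inequality, $|H_0|$ and $|H_1|$ differ by more than $\kappa^{1/4}\sqrt n$ with probability at most $R\kappa^{1/4}$. So with probability at least $0.4$, both honest sets have size at least $h$ and the transcripts coincide. On this event one of the two outputs is wrong.

For each execution, however, the probability of having at least $h$ honest validators and a wrong output is at most $1/8$. This gives $0.4\le1/4$, a contradiction.

*Part (c).* Suppose $Q\le\kappa n^{1/4}$. Use two colors, $N_0=n$ and $N_1=\lceil Q/\kappa\rceil$, and let $t^*$ be uniform in $S_1$. Loop 1 runs as above. Let $M$ be the set of validators asked in loop 1 about a task of $S_1$. In both executions, the adversary corrupts $M$ before loop 2.

In loop 2 of Execution 0, members of $M$ answer 0 on every task. A validator outside $M$ answers 1 exactly if the task is $t^*$ and its color is 1. Let $A_2$ be the set of validators outside $M$ that are asked about $t^*$ in loop 2, and let $c'$ flip the colors on $A_1\cup A_2$.

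Again $c'$ determines the transcript, so $c\mapsto c'$ is a bijection. In Execution 1, only $t^*$ has answer 1, the initially honest set is $H_1=\{i:c'(i)=0\}$, and corrupt validators reproduce Execution 0. The transcripts coincide unless loop 1 has a collision, which has probability at most $Q^2N_1/n=o(1)$.

We have $\mathbb E|A_1|\le Q\le\kappa n$ and $\mathbb E|A_2|\le nQ/N_1\le\kappa n$. Loop 1 does not depend on the colors outside $M$, so the earlier argument gives $\mathbb E\big||H_1|-|H_0|\big|\le2\sqrt{\kappa n}$. Also $\mathbb E|M|\le QN_1\le2\kappa\sqrt n$.

By (7) and Markov's inequality, with probability at least $0.4$ the transcripts coincide and both $H_0\setminus M$ and $H_1\setminus M$ have size at least $h$. Make each adversary legal by having it stop corrupting when its budget is exhausted. This changes nothing on that event, and the same contradiction follows. □

## Appendix E: Proof of Theorem 5

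Fix $0<\epsilon<1/4$. Put $\beta=1/2-\epsilon$ and $\bar s=nQ/T$. We may assume $Q\ge1$ and $\bar s\le\log_2(n/\delta)=o(n)$. For large $n$,

$$k:=\lfloor\epsilon T/Q\rfloor\ge\frac{\epsilon n}{2\log_2(n/\delta)}\ge1.$$

Corrupt each validator independently with probability $\beta$. The budget is exceeded with probability at most $e^{-2\epsilon^2n}\le\delta$. On every input, the protocol therefore errs with probability at most $2\delta$.

Order the validators asked about a task by the loop of their first request, and then by index. A corrupt validator answers 0 if all its predecessors in this order are corrupt. Otherwise it answers truthfully.

Let $S$ be a uniform set of $k$ tasks, let $t^*$ be uniform in $S$, and put $S'=S\setminus\{t^*\}$. Compare the runs on inputs $\mathbf 1_S$ and $\mathbf 1_{S'}$, with the same coins and the same corrupt set. Let $\mathcal G$ be the event that, in the run on $\mathbf 1_{S'}$,

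- the output is correct,
- the auditor does not evaluate $t^*$, and
- every validator asked about $t^*$ is corrupt.

On $\mathcal G$ the two transcripts coincide, so the run on $\mathbf 1_S$ is wrong exactly at $t^*$. Given that run, $t^*$ is still uniform in $S$. Hence $\Pr[\mathcal G]\le2\delta/k$.

For a lower bound, condition on the coins, on $S'$ and on the transcript of the run on $\mathbf 1_{S'}$. This says exactly two things about the corrupt set. Validators answering 0 on a task of $S'$ are corrupt, and the first validator to answer 1 on each such task is honest. So at most $k-1$ validators are known to be honest. Every other validator is either known to be corrupt or is independently corrupt with probability $\beta$.

Let $G$ be the set of tasks outside $S'$ that were given neither to the auditor nor to a validator known to be honest. Then $|G|\ge T-k-kQ\ge(1-2\epsilon)T$. Let $d_t$ be the number of validators asked about $t$, so that $\sum_td_t\le nQ$.

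Under the conditioning, $t^*$ is uniform outside $S'$. By Jensen's inequality, the last two conditions of $\mathcal G$ hold with conditional probability at least

$$\frac1T\sum_{t\in G}\beta^{d_t}\ge(1-2\epsilon)\,\beta^{\bar s/(1-2\epsilon)}.$$

The first condition is determined by the conditioning and holds with probability at least $3/4$. Therefore

$$\frac{2\delta}{k}\ge\frac34(1-2\epsilon)\,\beta^{\bar s/(1-2\epsilon)}.$$

Taking logarithms gives

$$\bar s\ge\frac{1-2\epsilon}{\log_2(1/\beta)}\Big(\log_2\frac n\delta-\log_2\log_2\frac n\delta-O_\epsilon(1)\Big).$$

Let $n\to\infty$ and then $\epsilon\to0$. □
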